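# A SHORT PROOF OF THE CONVERGENCE OF REGULARIZED STATES TO FORWARD SOLUTIONS OF TIME-TRANSFORMED PARABOLIC PDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time transformation turns a switched linear parabolic equation into one whose right-hand side is multiplied by a nonnegative, piecewise constant time control. Hante and Kuchler proved that, if this factor is increased by $\varepsilon>0$, the resulting states converge pointwise in time to the so-called forward solution as $\varepsilon\downarrow0$. We give a shorter proof in their setting, where the spatial operator is symmetric with compact resolvent and spectrum bounded from above, and the data are square integrable. Each Fourier coefficient of the state solves one scalar linear equation on the whole time horizon, also for $\varepsilon=0$. The Weierstrass M-test then gives convergence, even uniformly in time. No parabolic a priori estimate, semigroup, or induction over the time grid is used. We also obtain an error bound, which is of order $\sqrt\varepsilon$ for initial states of finite energy.

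**Keywords.** Degenerate parabolic equations; Forward solutions; Hybrid systems; Regularization; Time transformation.

**2020 Mathematics Subject Classification.** 35K65, 35K90, 49K20.

## 1. INTRODUCTION

Many controlled processes alternate between finitely many modes. A heating device with a safety shutdown and a gas network with flap valves are typical examples [5]. When such a process is optimized, both the order of the modes and the switching times are unknown.

The time transformation method of Lee et al. [8], refined by Gerdts [4] and Ringkamp et al. [9], prescribes the modes on a fixed grid and optimizes the speed $z\ge0$ at which the grid is traversed. A mode is skipped by setting $z=0$. For parabolic partial differential equations (PDEs), this speed multiplies the elliptic operator. Court et al. [3] work with speeds bounded away from zero, so that the equation remains parabolic. Hante and Kuchler [5] admit vanishing speeds. They introduce forward solutions, which rest wherever $z=0$, and approximate them by replacing $z$ with $z+\varepsilon$. The result they single out as their main contribution, [5, Theorem 3.18], states that these approximations converge at every point in time.

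Their proof, the only one known to us, has three parts. On grid intervals with $z>0$, a parabolic a priori estimate is applied to the error, together with a uniform bound on the regularized states [5, Lemma 3.16]. On intervals with $z=0$, the semigroup generated by $\varepsilon A$, where $A$ is the spatial operator, is expanded in eigenvectors and the mild solution is estimated [5, Lemma 3.17]. An induction over the grid then combines the two statements.

In this work, we keep only one of these ingredients, the eigenvector basis, and apply it to the equation itself. A scalar linear ordinary differential equation (ODE) is not affected by a vanishing speed. Hence one explicit formula describes the Fourier coefficients on the entire horizon for all $\varepsilon\ge0$, and the theorem reduces to the continuity of a uniformly convergent series. The argument uses no result from [5], needs no additional hypothesis, and gives uniform instead of pointwise convergence.

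The tools are classical. Expansion in eigenvectors is Fourier's method, and our formula is the coordinate form of the familiar rule that a scalar factor in front of a generator changes the clock of its semigroup. Schmid [10] derives representation formulas for much more general families of generators that commute up to scalars. Kim and Kim [7] treat time-dependent and possibly vanishing leading coefficients on the whole space. For a different singular problem, Cissé [2] uses the time-changed semigroup with a positive speed, as well as dominated convergence in a spectral representation. Our contribution is the observation that the scalar formula also covers forward solutions, which makes the separate analysis of the two types of intervals unnecessary.

Section 2 fixes the setting. The complete proof is given in Subsection 3.1, and the additional error bound in Subsection 3.2. Section 4 summarizes the results.

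## 2. PROBLEM FORMULATION

Let $t_0<t_{\mathrm f}$, $L:=t_{\mathrm f}-t_0$, and $[D]:=\{1,\dots,D\}$, where $D$ is the number of modes.

**Assumption 2.1.**

1. $Z\hookrightarrow H\hookrightarrow Z^*$ is a Gelfand triple of real separable Hilbert spaces.
2. $A\in\mathscr L(Z,Z^*)$ is symmetric, i.e., $\langle Aw,\tilde w\rangle_{Z^*,Z}=\langle A\tilde w,w\rangle_{Z^*,Z}$ for all $w,\tilde w\in Z$.
3. As an operator in $H$ with domain $D(A)=\{w\in Z\mid Aw\in H\}$, $A$ has a compact resolvent $(\mu\,\mathrm{Id}-A)^{-1}$ for some $\mu\in\mathbb R$. Its eigenvalues do not exceed some $\kappa\ge0$.
4. $F_d\in\mathscr L(H,H)$ for $d\in[D]$, $y_0\in H$, and $u\in U:=L^2(t_0,t_{\mathrm f};H)$.

The operators in [5, Assumption 2.1] have these properties, with $\kappa=\max\{0,\omega_0\}$ for the growth bound $\omega_0$ used there. We need neither the growth condition on the eigenvalues imposed there nor any hypothesis on the switching rule.

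We recall the spectral theorem: a compact self-adjoint operator on a separable Hilbert space admits an orthonormal basis of eigenvectors [1, Theorem 6.11]. The resolvent in Assumption 2.1.3 is compact, injective, and self-adjoint, the latter because $A$ is symmetric. Thus $H$ has an orthonormal basis $(\varphi_k)_{k\in\mathbb N}\subset D(A)$ with $A\varphi_k=\lambda_k\varphi_k$. By symmetry,

$$
\langle Aw,\varphi_k\rangle_{Z^*,Z}=\lambda_k\langle w,\varphi_k\rangle_H\quad\text{for all } w\in Z,\qquad\text{and}\qquad \lambda_k\le\kappa. \tag{2.1}
$$

Next, we describe the time grid.

**Definition 2.2.** Let $t_0=\tau_0<\dots<\tau_{\mathscr I}=t_{\mathrm f}$. The sets $I_m:=(\tau_{m-1},\tau_m)$ are called *minor intervals*. An *integer control function* is a map $v:[t_0,t_{\mathrm f}]\to[D]$ that is constant on each $I_m$. A *time control* is a function $z$ with a constant value $z_m\ge0$ on each $I_m$ and $\int_{t_0}^{t_{\mathrm f}}z(s)\,ds=L$. The interval $I_m$ is *active* if $z_m>0$ and *inactive* otherwise.

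This includes the partitions and controls of [5, Definitions 3.2–3.4]. We fix $v$ and $z$, set $f(\tau):=F_{v(\tau)}u(\tau)$, and note that $f\in U$. For $\varepsilon\ge0$, the state equation reads

$$
y_\tau(\tau)=(z(\tau)+\varepsilon)\big(Ay(\tau)+f(\tau)\big)\qquad \tau\in(t_0,t_{\mathrm f}), \tag{2.2a}
$$

$$
y(t_0)=y_0. \tag{2.2b}
$$

For an interval $I$, let $W(I):=\{y\in L^2(I;Z)\mid y_\tau\in L^2(I;Z^*)\}$. As usual, the elements of $W(I)$ are identified with their representatives in $C(\overline I;H)$.

**Definition 2.3.**

1. For $\varepsilon>0$, the *regularized state* $y^\varepsilon$ is the solution of (2.2) in $W((t_0,t_{\mathrm f}))$.
2. The *forward solution* $y^0$ is the function in $C([t_0,t_{\mathrm f}];H)$ that satisfies (2.2b), is constant on each inactive $I_m$, and, on each active $I_m$, belongs to $W(I_m)$ and solves (2.2a) with $\varepsilon=0$.

In [5], these functions are denoted by $y_\varepsilon$ and $y_f$. For the uniformly elliptic operators considered there, they exist by the standard linear theory [6, Section 1.3.2]. As in [5, Theorem 3.18], we take them as given, and we use only the properties in Definition 2.3.

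## 3. CONVERGENCE ANALYSIS

### 3.1. Reduction to a scalar equation and passage to the limit

We introduce the Fourier coefficients

$$
\eta_k(\varepsilon,\tau):=\langle y^\varepsilon(\tau),\varphi_k\rangle_H,\qquad a_k:=\langle y_0,\varphi_k\rangle_H,\qquad f_k(\tau):=\langle f(\tau),\varphi_k\rangle_H,
$$

and the elapsed time

$$
\theta_\varepsilon(s,\tau):=\int_s^\tau (z(r)+\varepsilon)\,dr .
$$

The first statement holds for regularized states and for the forward solution alike.

**Lemma 3.1.** *Let Assumption 2.1 hold. For all $\varepsilon\ge0$, $\tau\in[t_0,t_{\mathrm f}]$, and $k\in\mathbb N$,*

$$
\eta_k(\varepsilon,\tau)=e^{\lambda_k\theta_\varepsilon(t_0,\tau)}a_k+\int_{t_0}^{\tau}(z(s)+\varepsilon)\,e^{\lambda_k\theta_\varepsilon(s,\tau)}f_k(s)\,ds. \tag{3.1}
$$

*Proof.* Write $\eta:=\eta_k(\varepsilon,\cdot)$. If $z_m+\varepsilon>0$, we test (2.2a) with $\varphi_k$ and use (2.1). This shows that $\eta\in H^1(I_m)$ and

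$$
\eta'=(z+\varepsilon)(\lambda_k\eta+f_k) \tag{3.2}
$$

on $I_m$. If $z_m+\varepsilon=0$, then $\eta$ is constant on $I_m$ and both sides of (3.2) vanish. Since $\eta$ is continuous at the grid points, it is an absolutely continuous solution of (3.2) on all of $[t_0,t_{\mathrm f}]$, with $\eta(t_0)=a_k$. Multiplying (3.2) by $e^{-\lambda_k\theta_\varepsilon(t_0,\cdot)}$ and integrating gives (3.1). ∎

We can now prove the theorem of Hante and Kuchler [5, Theorem 3.18], with uniformity in time.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let an integer control function $v$ and a time control $z$ be given. Then the regularized states and the forward solution satisfy*

$$
\lim_{\varepsilon\downarrow0}\ \max_{\tau\in[t_0,t_{\mathrm f}]}\|y^\varepsilon(\tau)-y^0(\tau)\|_H=0 .
$$

*Proof.* Let $K:=[0,1]\times[t_0,t_{\mathrm f}]$. For $(\varepsilon,\tau)\in K$ and $t_0\le s\le\tau$, we have $0\le\theta_\varepsilon(s,\tau)\le2L$. Hence all exponentials in (3.1) are at most $e^{2\kappa L}$. By (3.1) and dominated convergence, each $\eta_k$ is continuous on $K$. By the Cauchy–Schwarz inequality,

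$$
|\eta_k(\varepsilon,\tau)|\le M_k:=e^{2\kappa L}\Big(|a_k|+(\|z\|_\infty+1)\sqrt L\,\|f_k\|_{L^2(t_0,t_{\mathrm f})}\Big)\qquad\text{on }K.
$$

Parseval's identity gives $\sum_ka_k^2=\|y_0\|_H^2$ and $\sum_k\|f_k\|_{L^2(t_0,t_{\mathrm f})}^2=\|f\|_U^2$, so that $\sum_kM_k^2<\infty$. The terms of the series

$$
\|y^\varepsilon(\tau)-y^0(\tau)\|_H^2=\sum_{k=1}^\infty\big(\eta_k(\varepsilon,\tau)-\eta_k(0,\tau)\big)^2 \tag{3.3}
$$

are continuous on $K$ and bounded by $4M_k^2$. By the Weierstrass M-test, the sum is continuous on the compact set $K$, and therefore uniformly continuous. It vanishes for $\varepsilon=0$, which proves the claim. ∎

**Remark 3.3.** The proof of [5, Lemma 3.17] is written for negative eigenvalues, whereas [5, Assumption 2.1] also admits positive ones. For instance, $A=\partial_x^2+2\pi^2$ on $(0,1)$ with homogeneous Dirichlet conditions has the eigenvalues $(2-k^2)\pi^2$. The constant $\kappa$ covers this case without further argument.

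### 3.2. An error bound

This subsection is not needed for Theorem 3.2. It shows that (3.1) also quantifies the convergence.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, there is a constant $C$, depending only on $\kappa$, $L$, and $\max_d\|F_d\|_{\mathscr L(H,H)}$, such that for all $\varepsilon\in(0,1]$*

$$
\max_{\tau\in[t_0,t_{\mathrm f}]}\|y^\varepsilon(\tau)-y^0(\tau)\|_H^2\le C\sum_{k=1}^\infty\min\{1,\varepsilon|\lambda_k|\}^2a_k^2+C\varepsilon\,\big\|\sqrt{z+\varepsilon}\;u\big\|_U^2 . \tag{3.4}
$$

*In particular, the error is $O(\sqrt\varepsilon)$ if $y_0$ has finite energy, i.e., if $\sum_k|\lambda_k|a_k^2<\infty$.*

*Proof.* Since $\theta_\varepsilon(s,\tau)=\theta_0(s,\tau)+\varepsilon(\tau-s)$, Lemma 3.1 yields

$$
\begin{aligned}
\eta_k(\varepsilon,\tau)-\eta_k(0,\tau)={}&e^{\lambda_k\theta_0(t_0,\tau)}\big(e^{\lambda_k\varepsilon(\tau-t_0)}-1\big)a_k\\
&+\int_{t_0}^\tau z(s)\,e^{\lambda_k\theta_0(s,\tau)}\big(e^{\lambda_k\varepsilon(\tau-s)}-1\big)f_k(s)\,ds
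+\varepsilon\int_{t_0}^\tau e^{\lambda_k\theta_\varepsilon(s,\tau)}f_k(s)\,ds .
\end{aligned}
$$

Set $\delta_k:=\min\{1,\varepsilon|\lambda_k|\}$. From $\lambda_k\le\kappa$, we obtain $|e^{\lambda_kh}-1|\le C\delta_k$ for $0\le h\le\varepsilon L$. The substitution $r=\theta_0(s,\tau)$ gives

$$
\int_{t_0}^\tau z(s)\,e^{2\lambda_k\theta_0(s,\tau)}\,ds\le\int_0^Le^{2\lambda_kr}\,dr\le\frac{C}{1+|\lambda_k|}.
$$

Applying the Cauchy–Schwarz inequality to the two integrals in the decomposition, we find

$$
\big(\eta_k(\varepsilon,\tau)-\eta_k(0,\tau)\big)^2\le C\delta_k^2a_k^2+C\int_{t_0}^{t_{\mathrm f}}\Big(\frac{\delta_k^2}{1+|\lambda_k|}\,z(s)+\varepsilon^2\Big)f_k(s)^2\,ds .
$$

Because $\delta_k^2\le\varepsilon|\lambda_k|$, the bracket under the integral is at most $\varepsilon(z(s)+\varepsilon)$. Summation over $k$, together with (3.3) and $\|f(s)\|_H\le\max_d\|F_d\|_{\mathscr L(H,H)}\|u(s)\|_H$, proves (3.4). The last assertion follows from $\delta_k^2\le\varepsilon|\lambda_k|$ as well. ∎

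The sum in (3.4) does not depend on the controls and tends to zero for every $y_0\in H$ by dominated convergence. The squared weighted norm is, up to a constant factor, the control cost of the regularized problem [5, (3.17)]. For a fixed initial state, the convergence is therefore uniform over all grids and controls for which this squared norm stays bounded.

## 4. CONCLUSION

For symmetric operators with compact resolvent and spectrum bounded from above, we reproved the convergence of regularized states to the forward solution using an eigenvector basis, a scalar linear ODE, and the Weierstrass M-test. The proof covers the full setting of [5, Theorem 3.18] and gives uniform convergence in time. The same formula yields an error bound with a constant independent of the grid and the controls. These results concern the state equation only. The convergence of minimizers of the regularized and penalized control problems is a separate question that we have not addressed.

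## REFERENCES

[1] H. Brezis, Functional Analysis, Sobolev Spaces and Partial Differential Equations, Springer, New York, 2011.

[2] A. Cissé, Initial-trace and first-layer control authority in temporally degenerate parabolic systems, arXiv:2612.50588.

[3] S. Court, K. Kunisch, and L. Pfeiffer, Hybrid optimal control problems for a class of semilinear parabolic equations, Discrete Contin. Dyn. Syst. Ser. S 11 (2018) 1031–1060.

[4] M. Gerdts, A variable time transformation method for mixed-integer optimal control problems, Optimal Control Appl. Meth. 27 (2006) 169–182.

[5] F. M. Hante and C. Kuchler, An algorithmic framework for optimal control of hybrid dynamical systems with parabolic PDEs, Commun. Optim. Theory 2026 (2026) 41.

[6] M. Hinze, R. Pinnau, M. Ulbrich, and S. Ulbrich, Optimization with PDE Constraints, Springer, New York, 2009.

[7] I. Kim and K.-H. Kim, On the second order derivative estimates for degenerate parabolic equations, arXiv:1711.04081.

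[8] H. W. J. Lee, K. L. Teo, V. Rehbock, and L. S. Jennings, Control parametrization enhancing technique for optimal discrete-valued control problems, Automatica 35 (1999) 1401–1407.

[9] M. Ringkamp, S. Ober-Blöbaum, and S. Leyendecker, On the time transformation of mixed integer optimal control problems using a consistent fixed integer control function, Math. Program. 161 (2017) 551–581.

[10] J. Schmid, Well-posedness of non-autonomous linear evolution equations for generators whose commutators are scalar, arXiv:1411.0857.
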